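# Inexact Local Solvers Can Trap Distributed Adaptive Spatial Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Adaptive Signal Fusion (DASF) algorithm computes a spatial filter in a sensor network by letting the nodes take turns at solving a compressed problem. These local problems may be solved inexactly, provided that a constraint qualification holds at the accumulation points. We ask whether the solver itself can steer the iterates to a point where the qualification fails. It can, even for a beamformer with two linear constraints. For any number of nodes and any fixed number of projected gradient steps, DASF converges to an arbitrarily suboptimal filter on an open set of problems and initializations. With at least three nodes, the exact solver reaches the optimum for almost every such problem and initialization, and so does a small gradient step on normalized signals. For $K$ nodes and $Q$ filter outputs, we show that this failure first occurs robustly at $K(Q^2-1)+2$ constraints.

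## I. Introduction

The nodes of a wireless sensor network (WSN) often have to combine their signals into a few channels that are optimal in some sense. A standard example is the linearly constrained minimum variance (LCMV) beamformer [13], which minimizes the output power while preserving a target and cancelling interferers. Sending all the raw signals to one processor is costly, which motivates algorithms that only exchange compressed signals.

The Distributed Adaptive Signal Fusion (DASF) framework [2]–[4] provides such algorithms for a large class of filters. It was first analyzed with an exact solver for the local problems. Hovine and Bertrand [1] showed that a few steps of a descent method can replace this solver, and found in a Max-SNR experiment that a single step makes the best use of computation.

For constraints that couple the nodes, these optimality results are conditional. In [1], the compressed constraint gradients must be linearly independent at the accumulation points. Similar conditions appear in [3] and in the earlier distributed LCMV algorithm of Bertrand and Moonen [5]. In a fully-connected network of $K$ nodes computing a filter with $Q$ outputs, independence is possible for up to $KQ^2$ constraints. Within that bound, a violation is regarded as a rare coincidence, for which corrective procedures are proposed in [3].

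The accumulation points, however, are selected by the algorithm. We therefore ask: *can the local solver drive DASF to a point where the qualification fails, on a problem that the exact solver would have solved?* We give three results.

1. With at most $K(Q^2-1)+1$ linear constraints, the choice of solver is irrelevant for almost every quadratic problem, under a rank proviso that is void for $Q=1$ (Theorem 1).
2. With one more constraint, any fixed number of projected gradient steps can converge to a non-stationary point, and this survives all small perturbations of the data (Theorem 2). For $Q=1$, two constraints suffice, however large the network.
3. For $Q=1$, two constraints and $K\ge3$, inexactness is the cause. For almost every problem, the exact solver reaches the optimum from almost every initialization. So do sufficiently many gradient steps, or one small step on normalized signals (Theorem 3).

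To our knowledge, earlier work neither shows that the degenerate points attract open sets, nor finds that this depends on the solver. Theorem 2 does not contradict [1], as the hypothesis of [1] fails at the limit.

Convergence to non-stationary points is known for other methods, including block descent with coupled constraints [6] and interior point methods [7]. We also borrow three ideas. Genericity through perturbation of the data follows [11]. Our attraction criterion is a real version of Hakim's criterion for maps tangent to the identity [8], [9]. Pulling back a null set of bad initializations is the strategy of [10], although our fixed points have no unstable eigenvalue.

Section II states the problem and Section III recalls the algorithm. Section IV contains the results, Section V illustrates them on three nodes, and Section VI concludes.

## II. Problem Statement

We consider a fully-connected WSN with $K\ge2$ nodes. Node $k$ observes an $M_k$-channel real signal. The stacked signal has $M=\sum_kM_k$ channels and covariance matrix $R\succ0$, which we assume to be constant and perfectly estimated, as in [1]. The filter $X\in\mathbb R^{M\times Q}$ has blocks $X_k\in\mathbb R^{M_k\times Q}$, with $M_k>Q$, and should solve

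$$\min_X\ f(X)\triangleq\tfrac12\langle X,RX\rangle-\langle B,X\rangle\quad\text{s.t.}\quad\langle D_j,X\rangle=b_j,\quad j=1,\dots,J.\tag{1}$$

Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and the $D_j$ are linearly independent. LCMV problems are those with $B=0$.

We write $D\lambda=\sum_j\lambda_jD_j$, and $(D\lambda)_k$ for its $k$-th block. The feasible set is $\mathcal X$, its direction space is $\mathcal T$, and $X^\star$ is the minimizer, which is the only stationary point. Open sets and null sets of initializations are understood relative to $\mathcal X$.

The *compressed LICQ* of [1] holds at $X$ if the linear map

$$\lambda\mapsto\big(X_k^T(D\lambda)_k\big)_{k=1}^K\tag{2}$$

is injective. Our main special case is the null-steering beamformer, with $Q=1$ and $J=2$:

$$\min_x\ \tfrac12x^TRx\quad\text{s.t.}\quad d^Tx=1,\quad g^Tx=0.\tag{3}$$

## III. DASF Overview

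The nodes update in cyclic order, starting from a feasible $X^0$. At iteration $i$, the updating node $q$ receives the signal of every other node $k$ compressed by $X_k^i$. Its local variable $\tilde X$ consists of a block $\tilde X_q$ and of matrices $G_k\in\mathbb R^{Q\times Q}$, $k\neq q$. It represents the filter $C_q(X^i)\tilde X$ with blocks $\tilde X_q$ and $X_k^iG_k$. We denote by $V_q(X^i)$ the space of all such filters.

The local problem is to minimize $f(C_q(X^i)\tilde X)$ subject to $C_q(X^i)\tilde X\in\mathcal X$. The solver starts at $(X_q^i,I,\dots,I)$, and its output represents $X^{i+1}$. We study three solvers:

- The **exact solver** returns the minimizer of $f$ on $\mathcal X\cap V_q(X^i)$.
- **PG$(n,\mu)$** takes $n$ projected gradient steps of size $\mu$ in the variable $\tilde X$. We call $\mu$ *admissible* for $X^0$ if $\mu\|R\|_2\|C_q(X)\|_2^2<1$ for all $q$ and all $X\in\mathcal X$ with $f(X)\le f(X^0)$.
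- The **normalized step**, for $Q=1$ and $\mu\|R\|_2<1$, is one projected gradient step after compressing with $x_k/\|x_k\|$ instead of $x_k$. It subtracts from $x$ the orthogonal projection of $\mu\nabla f(x)$ onto $\mathcal T\cap V_q(x)$.

We call a feasible run *regular* if $f(X^i)$ is non-increasing, $X^{i+1}-X^i\to0$, and there are $\lambda^i$ such that

$$C_q(X^i)^T\big(\nabla f(X^{i+1})+D\lambda^i\big)\to0,\tag{4}$$

where $q$ is the node updating at iteration $i$. Regular runs are bounded.

The solvers of [1, Def. 1] give regular runs when their number of inner steps is bounded. Indeed, their inner steps decrease the cost by a multiple of the squared step length, so these steps tend to zero. They also provide a local subgradient bounded by a multiple of the step length, which gives (4). This class contains PG$(n,\mu)$ with admissible $\mu$ [1], [12].

The other two solvers also give regular runs. Their step $\Delta=X^{i+1}-X^i$ decreases $f$ by at least a fixed multiple of $\|\Delta\|^2$, and the left side of (4) is $O(\|\Delta\|)$ for a suitable $\lambda^i$.

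**Lemma 1 (Accumulation Points).** *Let $X$ be an accumulation point of a regular run. For $\ell=(\nu,\lambda)\in\mathbb R^{1+J}$, put $\Lambda(\ell)=\nu\nabla f(X)+D\lambda$. Then there are nonzero $\ell_1,\dots,\ell_K$ such that*

$$\Lambda(\ell_q)_q=0,\qquad X_k^T\Lambda(\ell_q)_k=0\quad\text{for all }k,q.\tag{5}$$

*Proof.* As the steps vanish, for each $q$ there is a subsequence converging to $X$ along which node $q$ updates. Divide (4) by $\|(1,\lambda^i)\|$ and pass to a further subsequence. The limit is $C_q(X)^T\Lambda(\ell_q)=0$, which is (5). ∎

By monotonicity, a regular run that accumulates at $X^\star$ converges to it.

## IV. Limit Points of DASF with Inexact Local Solvers

### A. Useful concepts from local dynamics

We will meet analytic maps that, near a fixed point at the origin, take the form

$$\begin{aligned}s^+&=s+F(s)+O(|s|^3+|s||w|+|w|^2),\\ w^+&=Aw+O(|s|^2+|w|^2),\end{aligned}\tag{6}$$

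where $A$ has spectral radius less than one and $F$ is a homogeneous quadratic map. We call $F$ the *drift*. Primes denote derivatives.

The drift is *trapping* if there is a $\sigma$ such that $F(\sigma)=-\sigma$ and all eigenvalues of $I+F'(\sigma)$ have negative real part. This property is unchanged by positive scaling of $F$, and it is open by the implicit function theorem.

The drift is *straight* if $F(s)=-\psi(s)\delta$, where $\psi$ is a positive definite quadratic form and $\delta\ne0$ is a fixed vector.

**Lemma 2 (Open Basin).** *If $F$ is trapping, there are nonempty open sets, arbitrarily close to the origin, whose orbits satisfy $ms^m\to\sigma\neq0$ and $w^m=O(m^{-2})$.*

**Lemma 3 (Null Basin).** *Let $\dim s\ge2$. Every straight drift has a neighborhood $\mathcal U$ with the following property. If a positive multiple of $F$ lies in $\mathcal U$, there is a null set that is visited by every orbit of (6) converging to the origin.*

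Both lemmas are proved in the Appendix.

### B. Problems with few constraints

**Theorem 1 (Generic Optimality).** *Let $J\le K(Q^2-1)+1$ and fix $R$. For almost every $(B,D,b)$, every regular run having an accumulation point with full-rank blocks converges to $X^\star$. If $Q=1$, or if $M_k\ge KQ$ for all $k$, then every regular run converges to $X^\star$.*

*Proof.* Take $X$ and $\ell_1,\dots,\ell_K$ from Lemma 1. Let $\mathcal L$ be the span of the $\ell_q$, and put $r=\dim\mathcal L-1$ and $r_k=\operatorname{rank}X_k$.

If $r=0$, then (5) gives $\Lambda(\ell_1)=0$. The independence of the $D_j$ forces $\nu_1\ne0$, so $X=X^\star$.

Now fix $1\le r\le\min(K-1,J)$ and the ranks $r_k$. The choices of $X$, of $\mathcal L$, and of $K$ lines $\mathbb R\ell_q\subset\mathcal L$ form a manifold of dimension

$$MQ-\sum_k(M_k-r_k)(Q-r_k)+(r+1)(J-r)+Kr.$$

For each choice, $\Lambda$ ranges over all linear maps as $(B,D)$ varies. On block $k$, (5) requires $\Lambda(\ell_k)_k=0$ and $X_k^T\Lambda(\cdot)_k=0$ on $\mathcal L$. These are $M_kQ+rr_kQ$ independent affine equations on $(B,D)$. Feasibility adds $J$ equations, which determine $b$.

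The pairs consisting of a choice and compatible data therefore form an affine bundle. Its dimension exceeds that of the data space by

$$r\big(J-K(Q^2-1)-1-r\big)+\sum_k(Q-r_k)(rQ+r_k-M_k).$$

The first term is negative. The sum vanishes if all blocks have full rank. It is non-positive if all $M_k\ge KQ$, since $r\le K-1$, and also if $Q=1$, since then $r\le J\le1$. In these cases the bundle projects onto a null set of data. There are finitely many values of $r$ and $r_k$, which completes the proof. ∎

The proof shows where the threshold comes from. A rank drop in (2) imposes $KQ^2-J+1$ conditions, but it also lets the local multipliers disagree, which adds $K-1$ unknowns.

### C. Spurious points and their drift

**Definition 1 (Spurious Point).** A feasible $\bar X\ne X^\star$ with full-rank blocks is *spurious* if the kernel of (2) at $\bar X$ is a line $\mathbb Ru$, all blocks of $N\triangleq Du$ are nonzero, and there are $\lambda\in\mathbb R^J$ and $t\in\mathbb R^K$ with

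$$\nabla_kf(\bar X)+(D\lambda)_k=t_kN_k,\qquad\bar X_k^TN_k=0\quad\text{for all }k.\tag{7}$$

The vector $t$ is not constant, because $\bar X\ne X^\star$. The point $\bar X$ solves the local problem of each node $q$, with multiplier $\lambda_q=\lambda-t_qu$.

The local constraints are independent at $\bar X$, because a dependency would be a multiple of $u$ and would give $N_q=0$. For each of our solvers, the update of node $q$ is thus a rational map $\Phi_q$ that fixes $\bar X$ and is analytic near it, jointly in $X$ and the data. Let $\Phi=\Phi_K\circ\dots\circ\Phi_1$ be a full sweep. All derivatives of these maps are taken at $\bar X$ and act on $\mathcal T$.

Define

$$s_k(X)=\langle N_k,X_k\rangle,\qquad T=\mathcal T\cap\ker s,\qquad T_q=\mathcal T\cap V_q(\bar X).$$

We have $s(\bar X)=0$ and $\sum_ks_k=0$ on $\mathcal X$. The map $s$ sends $\mathcal T$ onto $\mathbf 1^\perp\subset\mathbb R^K$. Indeed, if $(c_kN_k)_k=D\lambda'$ for some $c\in\mathbb R^K$, then $\lambda'$ is in the kernel of (2), so $c$ is constant.

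By (7), $T_q\subset T$. The local step vanishes at $\bar X$, so the range of $\Phi_q'-I$ lies in $T_q$. Hence $s\circ\Phi'=s$, and $T$ is invariant under $\Phi'$.

Suppose that $A=\Phi'|_T$ has spectral radius less than one. For each $s\in\mathbf 1^\perp$, there is then a unique $E(s)\in\mathcal T$ fixed by $\Phi'$ with $s(E(s))=s$. In the coordinates $X=\bar X+E(s)+w$, $w\in T$, the sweep has the form (6), with $\dim s=K-1$.

**Lemma 4 (Linearized Update and Drift).** *Suppose that near $\bar X$ the local constraints force $G_k=(1+a_k)I$ for scalars $a_k$, as is automatic for $Q=1$.*

*(a) For $E\in\mathcal T$, the step $\Phi_q'E-E$ is obtained by running the solver from $\Delta=0$, in the local coordinates at $\bar X$, on*

$$\tfrac12\langle\Delta,R\Delta\rangle+\langle RE,\Delta\rangle+\sum_{k\ne q}(t_k-t_q)s_k(E)a_k,\tag{8}$$

*over $\Delta\in T_q$, where $\Delta_k=a_k\bar X_k$ for $k\ne q$.*

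*(b) Let $A$ have spectral radius less than one. Put $E^0=E(s)$, $E^q=\Phi_q'E^{q-1}$ and $\Delta^q=E^q-E^{q-1}$. Then $\Delta^q=(a_k^q\bar X_k)_k$ for some scalars $a_k^q$, and*

$$F_q(s)=-\sum_ka_k^qs_k.\tag{9}$$

*Proof.* (a) Adding $\langle D\lambda_q,X\rangle$ to $f$ does not change the iterates. The output step is a linear function of the initial local gradient $C_q(X)^T(\nabla f(X)+D\lambda_q)$, with coefficients analytic in $X$. This gradient vanishes at $\bar X$, so to first order we may freeze the coefficients at $\bar X$. At $X=\bar X+E$, (7) gives

$$\nabla_kf(X)+(D\lambda_q)_k=(t_k-t_q)N_k+(RE)_k.$$

Pairing this with the direction having blocks $\Delta_q$ and $a_k(\bar X_k+E_k)$ gives the linear part of (8), up to $O(\|E\|^2)$.

(b) We have $\Delta_k^q=a_k^q\bar X_k$ for $k\ne q$, and $\sum_q\Delta^q=0$. Hence $\Delta_q^q=a_q^q\bar X_q$, with $a_q^q=-\sum_{p\ne q}a_q^p$.

The update of node $q$ multiplies each $s_k$, $k\neq q$, by $1+a_k$, and it preserves $\sum_ks_k=0$. The second-order change of $s_q$ over a sweep is therefore

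$$\sum_{p\ne q}a_q^ps_q-\sum_{k\ne q}a_k^qs_k,$$

which equals (9). ∎

### D. A trap for projected gradient steps

**Theorem 2 (Robust Convergence to a Spurious Point).** *Let $J=K(Q^2-1)+2$, and fix $n\ge1$, $0<\mu<1$ and $\Gamma>1$. There is an open set of data $(R,B,D,b)$, containing LCMV problems, for each of which:*

1. *the compressed LICQ holds at $X^\star$;*
2. *there is a spurious point $\bar X$ with $f(\bar X)>\Gamma f(X^\star)>0$;*
3. *for a nonempty open set of initializations, $\mu$ is admissible and DASF with PG$(n,\mu)$ converges to $\bar X$, with $\|X^i-\bar X\|=\Theta(1/i)$.*

In the construction, $\|R\|_2$ and $\|C_q\|_2$ are close to one. The step can thus be any fixed fraction of the largest admissible one.

*Proof.* We construct one problem, compute its drift, and then perturb it.

*Step 1: the problem.* Split $X_k$ into its first $Q$ rows $Y_k$ and its remaining rows $Z_k$. Let $s_k$ be the $(1,1)$ entry of $Z_k$, and let $z_k$ collect its other entries. We impose

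$$Y_k=p_kI\ \text{ for some scalar }p_k\ \ (k=1,\dots,K),\qquad\operatorname{tr}Y_1=Q,\qquad\sum_ks_k=0.$$

These are $K(Q^2-1)+2$ linear constraints. Let $N=D_J$ be the matrix of the last one.

For small $\epsilon>0$, put $t_1=-(K-1)\epsilon$ and $t_k=\epsilon$ for $k\ge2$. Let $S_k$ be the $(M_k-Q)\times Q$ matrix whose only nonzero entry is a one in position $(1,1)$. For $0<\kappa\le1$, define

$$f(X)=\tfrac\kappa2\|Y_1\|_F^2+\tfrac12\sum_{k\ge2}\|Y_k-\epsilon Y_1\|_F^2+\tfrac12\sum_k\|Z_k+t_kS_kY_1\|_F^2.$$

This is an LCMV cost with $R\succ0$ and $\|R\|_2=1+O(\epsilon)$. On $\mathcal X$, with $h_k=p_k-\epsilon$, it equals

$$\tfrac{\kappa Q}2+\tfrac Q2\sum_{k\ge2}h_k^2+\tfrac12\sum_k(s_k+t_k)^2+\tfrac12\sum_k|z_k|^2.\tag{10}$$

The minimizer has $h=0$, $z=0$ and $s=-t$. The map (2) is injective there. For an element $\lambda$ of its kernel, the trace of the second block gives $\lambda_J=0$, and then $p_k\ne0$ gives $\lambda=0$.

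Let $\bar X$ be the point with $h=0$, $z=0$ and $s=0$. The kernel of (2) at $\bar X$ is spanned by the $J$-th unit vector. Equation (7) holds because the constraints fix all of $Y_1$, so that $D\lambda$ can cancel the gradient in those rows. Thus $\bar X$ is spurious, and

$$f(\bar X)/f(X^\star)=1+K(K-1)\epsilon^2/(\kappa Q).\tag{11}$$

On the feasible sublevel set $f\le f(\bar X)+\epsilon^2$, we have $\|C_q\|_2=1+O(\epsilon)$. Hence $\mu$ is admissible near $\bar X$ for small $\epsilon$, uniformly in $\kappa$. The iterates do not depend on $\kappa$, so we choose $\kappa$ last, to make (11) exceed $\Gamma$.

*Step 2: the drift.* The constraints force $G_k=(1+a_k)I$, with $a_1=0$, so Lemma 4 applies. The free coordinates on $T_q$ are the $a_k$ with $k\notin\{1,q\}$, the increment of $h_q$ if $q\ne1$, and the increment of $z_q$.

Both (8) and the local norm are separable in these coordinates. The coordinate $a_k$ has squared norm $Qa_k^2$ and, up to a constant, cost

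$$\tfrac Q2(h_k+\epsilon a_k)^2+(t_k-t_q)s_ka_k.$$

Put $\rho=(1-\mu\epsilon^2)^n$ and $\tau=(1-\mu)^n$. The linearized updates leave $s$ unchanged and act as follows:

- Node 1 maps $h_k\mapsto\rho h_k-(1-\rho)Ks_k/Q$ for all $k\ge2$, and $z_1\mapsto\tau z_1$.
- Node $q\ge2$ maps $h_q\mapsto\tau h_q$, $z_q\mapsto\tau z_q$, and $h_k\mapsto\rho h_k$ for $k\notin\{1,q\}$.

The eigenvalues of $A$ are therefore among $\rho^{K-1}\tau$ and $\tau$, both less than one. Along the periodic orbit of Lemma 4(b), we have $z=0$, and just after the update of node 1,

$$h_k=-\gamma s_k,\qquad\gamma=\frac{K(1-\rho)}{Q(1-\rho^{K-1}\tau)}>0.$$

Node $q\ge2$ then changes $h_q$ by $(1-\tau)\rho^{q-2}\gamma s_q$. It changes every other $h_k$ by at most $(1-\rho)\gamma|s_k|$. Since $a_k^q$ is the change of $h_k$ divided by $\epsilon$, and $1-\rho=O(\epsilon^2)$, (9) gives

$$F_q(s)=-\frac{\gamma(1-\tau)}{\epsilon}\big(s_q^2+O(\epsilon^2)|s|^2\big),\qquad q=2,\dots,K.\tag{12}$$

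In the coordinates $(s_2,\dots,s_K)$, the map $s\mapsto-(s_q^2)_q$ is trapping, with $\sigma=\mathbf 1$ and $I+F'(\sigma)=-I$. Hence $F$ is trapping for small $\epsilon$.

*Step 3: persistence.* Consider (7), with $N=Du$, together with feasibility. The unknowns are $(X,\lambda,t,u)$, normalized by $\lambda_J=0$ and $u_J=1$. There are $MQ+2J+K-2$ unknowns and $MQ+KQ^2+J$ equations, and these numbers are equal for our $J$.

An element of the kernel of the Jacobian satisfies $\dot X\in\mathcal T$, $\dot\lambda_J=\dot u_J=0$, and

$$(R\dot X)_k+(D\dot\lambda)_k=\dot t_kN_k+t_k(D\dot u)_k,\tag{13}$$

$$\dot X_k^TN_k+\bar X_k^T(D\dot u)_k=0.\tag{14}$$

Each $(D\dot u)_k$ is supported on its first $Q$ rows, which are traceless for $k\ge2$. The trace of (14) gives $s_k(\dot X)=0$ for $k\ge2$, and hence also for $k=1$. Moreover $\langle(D\dot u)_k,\dot X_k\rangle=0$ for all $k$, since $\dot Y_1=0$ and each $\dot Y_k$ is a multiple of $I$.

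Pairing (13) with $\dot X$ now gives $\langle\dot X,R\dot X\rangle=0$, so $\dot X=0$. Then (14) gives $\dot u=0$. Finally, $D\dot\lambda$ and $N$ have disjoint supports, so (13) gives $\dot\lambda=0$ and $\dot t=0$.

By the implicit function theorem, (7) has a solution depending continuously on the data near our example. The remaining conditions of Definition 1 are open, as are claims 1 and 2 and the admissibility of $\mu$. The spectrum of $A$ and the drift depend continuously on the data, so $F$ remains trapping. Lemma 2 gives claim 3. ∎

Theorem 2 holds for all $M_k>Q$, and its limit has full-rank blocks. The bound on $J$ in Theorem 1 is therefore sharp.

### E. Solvers that escape

We now turn to problem (3). Let $\bar x$ minimize the cost subject to $d^Tx=1$ and $g_k^Tx_k=0$ for every $k$. In this filter, each node cancels the interferer on its own. We set $N=g$ and define $s$, $T$ and $T_q$ as above.

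Relabel the nodes cyclically so that $M_K$ is largest. The only effect is that a run begins with a partial sweep. Let $P_q$ be the $R$-orthogonal projector of $T$ onto the $R$-orthogonal complement of $T_q$ in $T$. We use three conditions:

- **(G1)** All $g_k$ are nonzero, and the constraints defining $\bar x$ are linearly independent.
- **(G2)** All $\bar x_k$ are nonzero.
- **(G3)** $P_K\cdots P_1$ is invertible on the range of $P_K$.

Let $T_0$ be the space of vectors $(c_k\bar x_k)_k$ with $\sum_kc_kd_k^T\bar x_k=0$. It lies in every $T_q$. Under (G1) and (G2),

$$T=T_0\oplus U_1\oplus\dots\oplus U_K,\qquad T_q=T_0\oplus U_q,\qquad\dim U_q=M_q-2.\tag{15}$$

To see this, take $U_q=\{z-(d^Tz)\bar x\}$, where $z$ ranges over the vectors supported on block $q$ and orthogonal to $g_q$ and $\bar x_q$.

**Lemma 5 (Genericity).** *Conditions (G1)–(G3) hold for all $(R,d,g)$ outside a proper algebraic subset.*

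*Proof.* Each condition is the non-vanishing of a rational function of the data, so one instance suffices. Choose $\bar x$ with nonzero blocks, nonzero $g_k\perp\bar x_k$, and $d=\bar x/\|\bar x\|^2$. This fixes the spaces in (15).

Any inner product on $T$ extends to an $R\succ0$ for which $\bar x$ is $R$-orthogonal to $T$, and $\bar x$ is then the required minimizer. It remains to choose this inner product so that (G3) holds.

In a Euclidean space of dimension $\sum_q(M_q-2)$, take subspaces $U_q'\subset U_K'$ of dimensions $M_q-2$. The product of the projectors onto their complements is the identity on $U_K'^\perp$. A small perturbation makes the $U_q'$ linearly independent and keeps the product invertible on $U_K'^\perp$. Transport this inner product to $\bigoplus_qU_q$ by isomorphisms $U_q\to U_q'$, and make $T_0$ orthogonal to that sum. ∎

**Lemma 6 (Two Possible Limits).** *Under (G1), every regular run for (3) converges to $x^\star$ or to $\bar x$.*

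*Proof.* Let $x$ be an accumulation point, and write $\ell_q=(\nu_q,\lambda_{q1},\lambda_{q2})$ in Lemma 1. Summing the second equation of (5) over $k$ gives $\lambda_{q1}=-\nu_qx^TRx$. If $\nu_q=0$, then $\lambda_{q2}g_q=0$, so $\ell_q=0$, which is excluded.

We may thus take $\nu_q=1$. With $t_q=-\lambda_{q2}$, (5) becomes

$$(Rx)_q-(x^TRx)d_q=t_qg_q,\qquad(t_k-t_q)\,g_k^Tx_k=0\quad\text{for all }k,q.$$

If $t$ is constant, then $x=x^\star$. Otherwise all $g_k^Tx_k$ vanish, and these are the optimality conditions for $\bar x$. A run that does not accumulate at $x^\star$ thus has $\bar x$ as its only accumulation point. ∎

**Theorem 3 (Almost Sure Optimality).** *Let $K\ge3$ and let (3) satisfy (G1)–(G3). DASF converges to $x^\star$ from almost every feasible $x^0$ with each of the following solvers:*

1. *the exact solver;*
2. *PG$(n,\mu)$ with $n\ge n_0$, where $n_0$ depends only on the problem and $\mu$, and $x^0$ ranges over the points for which $\mu$ is admissible;*
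3. *the normalized step with $\mu\le\mu_0$, where $\mu_0>0$ depends only on the problem.*

*Proof.* By Lemma 6, we may assume $\bar x\ne x^\star$, and we must show that the initializations converging to $\bar x$ form a null set. The point $\bar x$ is spurious: summing the blocks of (2) shows that its kernel is spanned by $(0,1)$. In case 2 we may also assume that $\mu$ is admissible for $\bar x$, since otherwise no run under consideration converges to it.

*Step 1: the linear part.* For $E\in T$, (8) equals $\frac12\|E+\Delta\|_R^2$ up to a constant. Each $\Phi_q'$ therefore fixes $E$ if $E$ is $R$-orthogonal to $T_q$, and strictly decreases $\|E\|_R$ otherwise. The $T_q$ span $T$ by (15), so $\|A\|_R<1$, and the sweep has the form (6).

In case 1, $\Phi_q'|_T=P_q$. In cases 2 and 3, the eigenvalues of $\Phi_q'$ are $1$ and numbers $(1-\mu\omega)^n$ with $0<\mu\omega<1$, where $n=1$ in case 3. In these two cases $\Phi'$ is invertible.

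*Step 2: the drift.* Given an inner product on $T_0$, let $v(s)\in T_0$ represent the functional $(c_k\bar x_k)_k\mapsto c^Ts$. If $v(s)=0$, then $s$ is proportional to $(d_k^T\bar x_k)_k$, whose entries sum to one. As $s\in\mathbf 1^\perp$, this forces $s=0$. Hence $\|v(s)\|^2$ is positive definite.

By Lemma 4(b), all steps $\Delta^q$ lie in $T_0$. Let $Z=(c_k\bar x_k)_k\in T_0$, and read node indices modulo $K$. For the exact solver, optimality in (8) gives

$$\langle RE^q,Z\rangle+\sum_k(t_k-t_q)s_kc_k=0.$$

Subtracting the same equation for $q-1$ gives $\Delta^q=(t_q-t_{q-1})v(s)$, where $v$ is defined by the $R$-inner product. By (9),

$$F_q(s)=-(t_q-t_{q-1})\|v(s)\|_R^2.\tag{16}$$

This drift is straight, because $t$ is not constant.

In case 2, the maps $\Phi_q'$ tend to those of the exact solver as $n\to\infty$. By (9), so does the drift.

In case 3, the step satisfies

$$\langle\Delta^q,Z\rangle=-\mu\Big(\langle RE^{q-1},Z\rangle+\sum_k(t_k-t_q)s_kc_k\Big).$$

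Subtracting consecutive equations, with $v$ now defined by the Euclidean inner product, gives

$$\Delta^q-\Delta^{q-1}=\mu(t_q-t_{q-1})v(s)+O\big(\mu\max_p\|\Delta^p\|\big).$$

Together with $\sum_q\Delta^q=0$, this yields $\Delta^q=\mu(t_q-\bar t)v(s)+O(\mu^2|s|)$ for small $\mu$, where $\bar t$ is the mean of $t$. Hence $F/\mu$ tends to the straight drift $-\|v(s)\|^2(t-\bar t\mathbf 1)$ as $\mu\to0$.

Since $\dim s=K-1\ge2$, the hypothesis of Lemma 3 holds in all three cases, for suitable $n_0$ and $\mu_0$.

*Step 3: back to the initialization.* In cases 2 and 3, put $\Sigma=\mathcal X$.

In case 1 the sweep is not invertible, and we let $\Sigma$ be the fixed set of $\Phi_K$ near $\bar x$. As $\Phi_K$ is a smooth idempotent map, $\Sigma$ is a submanifold tangent to the range of $\Phi_K'$. This range is the direct sum of $E(\mathbf 1^\perp)$ and $P_KT$, so $\Phi'$ is invertible on it by (G3). The restriction of $\Phi$ to $\Sigma$ again has the form (6). Its drift is unchanged, because $s\circ\Phi-s$ has zero derivative at $\bar x$.

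In every case, Lemma 3 gives a null subset $\mathcal W$ of $\Sigma$, which we may take close to $\bar x$. Let $\Psi_m$ be the initial partial sweep followed by $m$ full sweeps. Every initialization converging to $\bar x$ lies in some $\Psi_m^{-1}(\mathcal W)$.

The map $\Psi_m$ is rational and analytic at $\bar x$. Its derivative there has rank $\dim\Sigma$, since the derivative of the partial sweep is a left factor of $\Phi'$. Outside a proper algebraic subset of $\mathcal X$, the updates composing $\Psi_m$ therefore follow their rational formulas, and $\Psi_m$ has rank at least $\dim\Sigma$.

At such a point, if its image is close to $\bar x$, the map $\Psi_m$ is locally a submersion into $\Sigma$. Hence $\Psi_m^{-1}(\mathcal W)$ is null, and so is the union over $m$. ∎

**Corollary 1 (The Limit Depends on the Solver).** *For every $K\ge3$, $n\ge1$ and $0<\mu<1$, there is a nonempty open set of problems (3) with the following property. From a set of initializations of positive measure, DASF reaches $x^\star$ with the exact solver, but converges to a non-stationary point with PG$(n,\mu)$.*

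*Proof.* For $Q=1$, the example in Theorem 2 has the form (3). Intersect its neighborhood with the open dense set of Lemma 5, and apply Theorem 3. ∎

**Remark 1.** The assumption $K\ge3$ is necessary. For $K=2$, the drift (16) is a nonzero quadratic in one variable, which is trapping. Under (G1) and (G2), the exact solver then converges to $\bar x$ from an open set whenever $\bar x\ne x^\star$.

## V. An Illustrative Example

Take three nodes with two sensors each, $x_k=(p_k,s_k)$, and the problem (10) with $Q=1$. Conditions (G1) and (G2) hold, and (G3) is void because $T=T_0$. Theorems 2 and 3 thus both apply to this problem. By (12) and (16), the drift of $(s_2,s_3)$ is

$$-3\mu\epsilon\big[(s_2^2,\ s_3^2)+O(\epsilon^2)|s|^2\big]\quad\text{for PG}(1,\mu),$$

$$-\frac3\epsilon\,(s_2^2+s_3^2,\ 0)\quad\text{for the exact solver.}$$

Suppose that $s_2$ and $s_3$ are positive, whereas both equal $-\epsilon$ at the optimum. Node 1 reduces them by shrinking the filters of nodes 2 and 3.

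With one gradient step, each of these nodes then repairs its own coefficient $p_k$ and barely affects the other node. The reduction of $s_k$ per sweep is proportional to $s_k^2$, so neither quantity changes sign. After $m$ sweeps both are of order $1/m$, and the cost levels off at $1+6\epsilon^2/\kappa$ times the optimum.

With the exact solver, node 2 also undoes the shrinking of node 3 and compensates with $s_2$. To leading order $s_3$ stays constant while $s_2$ crosses zero, so the iterates pass beside $\bar x$.

## VI. Conclusion

We have shown that an inexact local solver can change the limit of DASF. The compressed LICQ can fail robustly at that limit from $K(Q^2-1)+2$ constraints, even though it holds at the optimum, and this count is sharp. For null-steering beamformers on three or more nodes, the failure disappears almost surely with an exact solver or with enough inner steps. It also disappears with a small normalized step, at the cost of one extra scalar per node and iteration.

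Our results assume real signals, a fully-connected network, cyclic updates and exact statistics. We have not estimated the size of the trapping region for typical sensor data. Whether the exact solver also escapes for $Q=1$ and all $3\le J<K$ remains open.

## Appendix

In both proofs, we choose a norm on $w$ for which $\|A\|\le\alpha<1$.

### A. Proof of Lemma 2

Let $H=I+F'(\sigma)$, and note that the condition on its eigenvalues excludes $\sigma=0$. Choose an inner product and $\beta>0$ with $\langle He,e\rangle\le-3\beta|e|^2$. Choose $\theta>0$ such that $|F(e)|\le\beta|e|$ for $|e|\le\theta$. Define

$$\Omega_m=\{(s,w):|ms-\sigma|<\theta,\ |w|<c/m^2\}.$$

On $\Omega_m$ we have $|w^+|\le(\alpha c+C)/m^2+O(m^{-4})$, with $C$ independent of $c$. Fix $c>C/(1-\alpha)$. Then $|w^+|<c/(m+1)^2$ for large $m$.

With $e=ms-\sigma$ and $e^+=(m+1)s^+-\sigma$, (6) gives

$$e^+=e+\tfrac1m\big(He+F(e)\big)+O(m^{-2}).$$

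For large $m$, it follows that $|e^+|\le(1-\beta/m)|e|+O(m^{-2})$. Hence $\Omega_m$ is mapped into $\Omega_{m+1}$. The same inequality gives $e\to0$, because $\sum1/m$ diverges and $\sum1/m^2$ converges. ∎

### B. Proof of Lemma 3

After a linear change of $s$, we may assume

$$F(s)=-|s|^2e_1+P(s),\qquad\|P'(s)\|\le\eta|s|,$$

where $e_1$ is the first unit vector and $\eta$ is a small absolute constant. This defines $\mathcal U$. The constants in $O(\eta)$ below are absolute.

Fix $\alpha<\alpha_1<\alpha_2<1$. It suffices to consider orbits that converge to the origin and stay in a small ball around it. We write $\Delta$ for the difference of two orbits.

*Case 1: $|s^m|\le|w^m|$ for all $m$.* Such orbits are $O(\alpha_1^m)$. Take two of them with the same $w^0$ and different $s^0$. In a small ball, the inequality $|\Delta w|\le|\Delta s|$ is preserved, and $|\Delta s^{m+1}|\ge\alpha_2|\Delta s^m|$. This contradicts the decay rate.

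The starting points of these orbits thus form a Borel set that meets each slice of constant $w$ at most once. It is null by Fubini's theorem.

*Case 2: $|w^m|<|s^m|$ for some $m$.* The inequality then persists, and the ratio $\omega_m=|w^m|/|s^m|^2$ satisfies $\omega_{m+1}\le\alpha_1\omega_m+C$. It is eventually bounded by a constant that does not depend on the orbit. For large $m$ we therefore have

$$s^{m+1}-s^m=-|s^m|^2\big(e_1+O(\eta)\big).$$

The first coordinate shows that $\xi_m=\sum_{j\ge m}|s^j|^2$ is finite, and summation gives $s^m=\xi_m(e_1+O(\eta))$. Hence $1/\xi_{m+1}-1/\xi_m=1+O(\eta)$ for large $m$. From some time $m_0$ on,

$$|ms^m-e_1|\le C_0\eta,\qquad|w^m|\le C_1/m^2,\tag{17}$$

where $C_0$ is absolute and $C_1$ does not depend on the orbit. We may take $m_0$ as large as we wish.

Let $\mathcal W_{m_0}$ be the closed set of points whose orbit, indexed from time $m_0$, satisfies (17). For two such orbits, the mean value theorem gives

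$$\Delta s^+=\Delta s-\tfrac2m\Delta_1e_1+O(\eta/m)|\Delta s|+O(m^{-2})|\Delta s|+O(1/m)|\Delta w|,$$

$$|\Delta w^+|\le\alpha|\Delta w|+O(1/m)\big(|\Delta s|+|\Delta w|\big),$$

where $\Delta s=(\Delta_1,\Delta_\perp)$. Suppose that

$$|\Delta_1|\le|\Delta_\perp|,\qquad|\Delta w|\le m^{-1/2}|\Delta_\perp|.\tag{18}$$

For small $\eta$ and large $m$, we obtain

$$|\Delta_\perp^+|\ge\Big(1-\frac1{2m}\Big)|\Delta_\perp|,\qquad|\Delta_1^+|\le\Big(1-\frac3{2m}\Big)|\Delta_\perp|,$$

and $|\Delta w^+|\le\alpha_1m^{-1/2}|\Delta_\perp|$. Thus (18) holds again at time $m+1$.

Two distinct points of $\mathcal W_{m_0}$ with the same $(s_1,w)$ satisfy (18) at time $m_0$. Their orbits would then have $|\Delta_\perp^m|\ge cm^{-1/2}$ for some $c>0$, contradicting (17). So $\mathcal W_{m_0}$ meets each slice of constant $(s_1,w)$ at most once. These slices have positive dimension because $\dim s\ge2$, and $\mathcal W_{m_0}$ is null.

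The union of the set from Case 1 and of the sets $\mathcal W_{m_0}$, for all large $m_0$, is the required null set. ∎

## References

[1] C. Hovine and A. Bertrand, "Distributed adaptive spatial filtering with inexact local solvers," arXiv:2405.03277, 2024.

[2] C. A. Musluoglu and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part I: Algorithm derivation," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[3] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part II: Convergence properties," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[4] C. Hovine and A. Bertrand, "A distributed adaptive algorithm for non-smooth spatial filtering problems in wireless sensor networks," arXiv:2403.08658, 2024.

[5] A. Bertrand and M. Moonen, "Distributed LCMV beamforming in a wireless sensor network with single-channel per-node signal transmission," *IEEE Trans. Signal Process.*, vol. 61, no. 13, 2013.

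[6] M. Hong, M. Razaviyayn, Z.-Q. Luo, and J.-S. Pang, "A unified algorithmic framework for block-structured optimization involving big data," *IEEE Signal Process. Mag.*, vol. 33, no. 1, 2016.

[7] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Math. Program.*, vol. 88, 2000.

[8] M. Hakim, "Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity," *Duke Math. J.*, vol. 92, 1998.

[9] M. Arizzi and J. Raissy, "On Écalle-Hakim's theorems in holomorphic dynamics," arXiv:1106.1710, 2011.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[11] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, no. 4, 1979.

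[12] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Math. Program.*, vol. 137, 2013.

[13] B. D. Van Veen and K. M. Buckley, "Beamforming: A versatile approach to spatial filtering," *IEEE ASSP Mag.*, vol. 5, no. 2, 1988.
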